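\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{m_{\mathrm{bin}}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Optimal row sizes of block orthogonal binary matrices with small block coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Euler Squares yield binary matrices with orthogonal blocks whose block coherence is small enough to guarantee the recovery of block sparse signals. This work asks how few rows such a guarantee needs. Consider $N\geq s^2$ orthonormal blocks of length $d\geq2$ with block coherence at most $1/(ds)$, where $s\geq3$, and put $T=\log N/\log(ds)$. To begin with, every nonnegative matrix of this kind is shown to have $\Omega(ds^2T)$ rows. Next, binary matrices with $O(ds^2T)$ rows are obtained for every such $N$ whenever $d$ and $s$ are polynomially related. Finally, when $d\to\infty$, $d\geq s^8$ and $T\geq\log^4d$, the least row size is shown to be $(1+o(1))ds^2T$, for binary and nonnegative matrices alike. The constructions combine algebraic codes with random choices. In both ranges they improve the row size in the Generalized Euler Square guarantee by a factor of order at least $d$.
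\end{abstract}
\end{frontmatter}

\section{Introduction}
Compressed Sensing (CS) recovers a sparse vector from a small number of linear measurements. Binary measurement matrices are attractive because they are cheap to store and can be applied by additions alone. When the nonzero entries of the signal come in blocks, a standard recovery guarantee is expressed through the block coherence of the matrix \cite{eldar}, a quantity which can be computed efficiently.

Binary matrices of small ordinary coherence have been built from polynomials \cite{ks,devore}, algebraic curves \cite{li} and Euler Squares \cite{naidu}. Suppose now that we want $N$ orthonormal blocks of length $d$ with block coherence at most $1/(ds)$. A standard device is the Kronecker product of an incoherent matrix with $I_d$ \cite{ls,ctx}. Applied to the matrices of random codes or Reed--Solomon codes (see \cite{nnw}), it gives binary matrices with
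\begin{equation}\label{eq:kron}
O\Big(ds^2\min\big\{\log N,\ (\log N/\log s)^2\big\}\Big)
\end{equation}
rows for $N\geq s^2$. In the other direction, the block Welch bound \cite{ls,ctx} demands about $ds^2$ rows. For $d=1$, Chandar \cite{chandar} and Allen-Zhu et al.\ \cite{agms} showed that nonnegativity forces additional rows under the restricted isometry property. The latter work builds on the sparsity bounds of Nelson and Nguyen \cite{nn}.

Sasmal, Jampana and Sastry \cite{sjs} took up the block coherence of binary matrices directly. From a Generalized Euler Square GES$(n,k,t)$ they obtained a block orthogonal matrix of size $nk\times n^{t+1}$ with block coherence at most $t/k$. To reach $1/(ds)$, this bound needs more than $(dst)^2$ rows. The objective of the present work is to find how far that row size can be reduced. With $d\geq2$, $s\geq3$, $N\geq s^2$ and
\[
T=\frac{\log N}{\log(ds)},
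\]
the contributions are the following:
\begin{itemize}
\item proving that every nonnegative matrix with orthonormal blocks needs $\Omega(ds^2(1+T))$ rows, and $(1-o(1))ds^2T$ rows when $d,T\to\infty$;
\item constructing binary matrices with $O_\alpha(ds^2T)$ rows for all $N\geq s^2$ when $s^{1/\alpha}\leq d\leq s^\alpha$, which improves \eqref{eq:kron} by a factor of order $\min\{\log s,T\}$;
\item constructing binary matrices with $(1+o(1))ds^2T$ rows when $d\to\infty$, $d\geq s^8$ and $T\geq\log^4d$, and also when $s$ is fixed and $d,T\to\infty$.
\end{itemize}
Unlike those of \cite{sjs}, the constructions use random choices.

The paper is organized as follows. Section 2 collects definitions and two estimates, and Section 3 proves the lower bound. Section 4 analyses a purely random construction. Sections 5 and 6 add algebraic structure to reach, respectively, the optimal order and the optimal constant. Section 7 combines the bounds and states the recovery guarantees, and Section 8 contains concluding remarks.

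\section{Basics of block coherence and Generalized Euler Squares}
Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the spectral norm. Throughout, $N\geq2$, $d\geq2$ and $s\geq3$ are integers.

\subsection{Block sparse signal recovery}
Let $\Phi=[\Phi[1],\dots,\Phi[N]]$ consist of $m\times d$ blocks with $\Phi[i]^{\top}\Phi[i]=I_d$. Its block coherence is
\[
\mu_B(\Phi)=\frac1d\max_{i\neq i'}\big\|\Phi[i]^{\top}\Phi[i']\big\|.
\]
A vector is block $\sigma$-sparse if at most $\sigma$ of its $N$ blocks are nonzero.

\begin{theorem}[\cite{eldar}]\label{thm:bomp}
If $(2\sigma-1)d\,\mu_B(\Phi)<1$, then Block Orthogonal Matching Pursuit (BOMP) recovers every block $\sigma$-sparse $x$ from $\Phi x$.
\end{theorem}

As in \cite{sjs}, we call $\Phi$ binary if it is $k^{-1/2}$ times a $0,1$ matrix with $k$ ones in each column. Let $\mb(N,d,s)$ be the least row size of a binary $\Phi$ with $N$ orthonormal blocks of length $d$ and $\mu_B(\Phi)\leq1/(ds)$. Define $m_+(N,d,s)$ in the same way for matrices with nonnegative entries, so that $m_+\leq\mb$. Since columns may be deleted, both numbers are nondecreasing in $d$. The block Welch bound \cite{ls}, \cite[Theorem 1]{ctx} gives
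\begin{equation}\label{eq:welch}
m_+(N,d,s)\geq\frac{Nds^2}{N+s^2-1}\geq\frac{ds^2}{2}\qquad\text{for }N\geq s^2.
\end{equation}

\subsection{Generalized Euler Squares}
An intersection of two $k$-tuples is a position in which they agree. For a prime power $n$ and $t<k<n$, the GES$(n,k,t)$ constructed in \cite{sjs} consists of the evaluations of all polynomials of degree at most $t$ at $k$ nonzero points of $\F_n$. Two of its tuples have at most $t$ intersections. A tuple $c$ becomes a binary column with rows indexed by $[k]\times\F_n$ and ones in the rows $(j,c(j))$.

\subsection{Two estimates}
Let $X$ be a sum of independent binomial or hypergeometric variables, and suppose that $\mathbb{E}X\leq\mu<x$. The Chernoff--Hoeffding bound \cite{hoeffding} states that
\begin{equation}\label{eq:chernoff}
\Pr(X\geq x)\leq e^{-x\psi(\mu/x)}\leq(e\mu/x)^x,\qquad\text{where }\psi(y)=y-1-\log y.
\end{equation}

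For a $d\times d$ matrix $B$, write $B(U,V)=\sum_{a\in U,\,b\in V}B(a,b)$. To nonempty sets $U,V\subseteq[d]$ we always attach the numbers
\[
u=\min\{|U|,|V|\},\qquad v=\max\{|U|,|V|\},\qquad\delta=v/d.
\]
There are at most $2(e/\delta)^{2v}$ pairs $(U,V)$ with given $u$ and $v$. Bounding a spectral norm through such sums goes back to Kahn and Szemer\'edi \cite{fks}; see also \cite{llv}. The following form tolerates line sums (row and column sums) much larger than the norm.

\begin{lemma}\label{lem:norm}
Let $K,\gamma,\Delta>0$. Suppose $B$ is nonnegative, its line sums are at most $\Delta$, and $B(U,V)\leq Ku+\gamma v$ for all $U,V$. Then $\|B\|\leq K+2\sqrt{\gamma\Delta}$.
\end{lemma}
\begin{proof}
Since also $B(U,V)\leq\Delta u$, we have
\[
B(U,V)\leq\min\{K|U|,K|V|\}+\min\{\Delta|U|,\gamma|V|\}+\min\{\gamma|U|,\Delta|V|\}.
\]
Let $x,y$ be nonnegative unit vectors. For $p,q>0$ put $U_p=\{a:x_a>p\}$ and $V_q=\{b:y_b>q\}$. Then $x^{\top}By=\iint B(U_p,V_q)\,dp\,dq$. For $\beta,\beta'>0$, splitting the quadrant along $q=\theta p$ with $\theta=\sqrt{\beta'/\beta}$ gives
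\[
\iint\min\{\beta|U_p|,\beta'|V_q|\}\,dp\,dq\leq\beta\theta\int p|U_p|\,dp+\frac{\beta'}{\theta}\int q|V_q|\,dq=\sqrt{\beta\beta'},
\]
because both single integrals equal $1/2$. Adding the three terms proves the lemma.
\end{proof}

\section{Lower bound on the row size of nonnegative matrices}
The plan follows \cite{agms,nn}: nonnegativity limits the $\ell_1$-norms of the columns, and columns of small $\ell_1$-norm must share large entries. The blocks contribute a factor $d$ to the first step. Lemma~\ref{lem:heavy} carries out the second step without losing a constant factor.

\begin{theorem}\label{thm:lower}
For $N\geq s^2$ and $0<\eps\leq1/10$,
\[
m_+(N,d,s)\geq\frac{(1-2\eps)^2\,ds^2}{(1+\eps)^3(1+s/N)}\left(\frac{\log(\eps N)}{\log(100\,\eps^{-3/2}ds)}-2\right).
\]
\end{theorem}

Fix a nonnegative $\Phi$ attaining $m=m_+(N,d,s)$. Put
\[
k=(1+\eps)^2\Big(1+\frac sN\Big)\frac{m}{ds},\qquad\tau=\frac{1+\eps}{s}\leq\frac12,
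\]
and let $t$ be the least even integer with $t\geq\tau k/(1-2\eps)^2$. By \eqref{eq:welch} and $s/N\leq1/3$, we have $s/2\leq k\leq5m/(3ds)$. Consequently
\begin{equation}\label{eq:sizes}
k/s\leq t\leq6k/s,\qquad ds^2/10\leq m/t\leq ds^2 .
\end{equation}

\begin{lemma}\label{lem:l1}
At least $\eps N$ columns of $\Phi$ have $\ell_1$-norm at most $\sqrt k$.
\end{lemma}
\begin{proof}
Let $w_i$ be the sum of the columns of $\Phi[i]$. Then $\|w_i\|_2^2=d$ and $w_i^{\top}w_{i'}\leq d/s$ for $i\neq i'$. By nonnegativity, the average $\ell_1$-norm of a column is
\[
\frac1{Nd}\Big\|\sum_iw_i\Big\|_1\leq\frac{\sqrt m}{Nd}\sqrt{Nd+\frac{N^2d}{s}}=\frac{\sqrt k}{1+\eps}.
\]
Markov's inequality gives at least $\eps Nd/(1+\eps)\geq\eps N$ suitable columns.
\end{proof}

Call a $t$-element set $S\subseteq[m]$ \emph{heavy} for a vector $x$ if $\sum_{i\in S}x_i^2\geq\tau$.

\begin{lemma}\label{lem:heavy}
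A nonnegative unit vector $x\in\mathbb{R}^m$ with $\|x\|_1\leq\sqrt k$ has at least $(\eps s/12)^t$ heavy sets.
\end{lemma}
\begin{proof}
Assume $x_1\geq x_2\geq\cdots$, and put $M=\sum_{i\leq t}x_i^2$ and $z=x_t\sqrt k$. As $t\geq\tau k$,
\[
M\geq\tau z^2,\qquad1-M\leq x_t(\sqrt k-tx_t)\leq z-\tau z^2.
\]
If $z\geq1$, the first inequality gives $M\geq\tau$. If $z<1$, the second gives $M\geq\tau+(1-z)(1-\tau(1+z))\geq\tau$. Thus $[t]$ is heavy, which settles the case $\eps s\leq12$.

Let $\eps s>12$ and $j=\lfloor\eps k\rfloor$. Then $m\geq j\geq\eps k/2\geq(\eps s/12)t>t$. If $x_j\geq(1-2\eps)/\sqrt k$, then all $\binom jt\geq(j/t)^t$ subsets of $[j]$ of size $t$ are heavy, and we are done. Otherwise $\sum_{i>j}x_i^2\leq x_j\sqrt k<1-2\eps$, and so
\[
\sum_{i\leq t/2}x_i^2\geq\frac{t}{2j}\cdot2\eps\geq\frac tk\geq\tau.
\]
Every $t$-set containing $[t/2]$ is then heavy. By \eqref{eq:sizes}, there are $\binom{m-t/2}{t/2}\geq(m/t)^{t/2}\geq(\eps s/12)^t$ such sets.
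\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $S$ is heavy for two columns. Their normalized restrictions to $S$ are more than $\sqrt\eps$ apart, since otherwise the columns would have inner product at least $\tau(1-\eps/2)>1/s$. By the volume bound for separated points on a sphere, $S$ is heavy for at most $(3/\sqrt\eps)^t$ columns. Counting pairs of a column and a heavy set gives
\[
\eps N\Big(\frac{\eps s}{12}\Big)^t\leq\binom mt\Big(\frac3{\sqrt\eps}\Big)^t\leq\Big(\frac{3e\,ds^2}{\sqrt\eps}\Big)^t.
\]
Hence $\eps N\leq(100\,\eps^{-3/2}ds)^t$. The theorem follows from $t\leq\tau k/(1-2\eps)^2+2$.
\end{proof}

\section{Construction of binary matrices via random injections}

\begin{theorem}\label{thm:random}
For every $\eps>0$ there exist $C_\eps$ and $d_\eps$ such that, for $d\geq d_\eps$ and all $N$ and $s$,
\[
\mb(N,d,s)\leq ds^2\Big((1+\eps)\frac{\log N}{\log d}+C_\eps\min\{s,\log d\}\Big).
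\]
\end{theorem}
\begin{proof}
Choose $0<\eta\leq1/10$ with $(1+4\eta)^2/(1-\eta)\leq1+\eps$. The ratio $\psi(\delta/(1+\eta))/\log(e/\delta)$ is positive and continuous on $(0,1]$ and tends to $1$ at $0$. It is therefore at least some $c=c(\eta)>0$. Put
\[
A=\max\{4,\,2/(c\eta^2)\},\qquad\Lambda=\min\{2s,\log d\},\qquad n=\lceil(1+3\eta)ds\rceil .
\]
Let $k$ be the least integer for which
\[
K:=\frac{kd}{n}\geq\frac{\log N}{(1-\eta)\log d}+A\Lambda,
\]
and set $\Delta=\Lambda K$ and $\gamma=\eta^2K/\Lambda\geq2/c$. For large $d$ we have $n\leq(1+4\eta)ds$, so $nk=Kn^2/d$ obeys the asserted bound.

A block is formed from $k$ independent uniformly random injections $\pi_j:[d]\to[n]$. Its column $a$ has ones in the rows $(j,\pi_j(a))$, so its columns are orthogonal. Let $B$ be the matrix of inner products between the $0,1$ columns of two independent blocks. We check the hypotheses of Lemma~\ref{lem:norm}.

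Each line sum of $B$ is binomial with $k$ trials and mean $K$. If $\Lambda=2s$, it is at most $k\leq\Delta$. If $\Lambda=\log d$, it exceeds $\Delta$ with probability at most $(e/\Lambda)^{\Lambda K}\leq d^{-2K}$. So all line sums are at most $\Delta$, except with probability $d^{-K}$.

Next we require $B(U,V)\leq(1+\eta)Ku+\gamma v$. This follows from the line sums if $\gamma v\geq\Delta u$, so let $v<\Lambda^2u/\eta^2$. The variable $B(U,V)$ is a sum of $k$ independent hypergeometric variables and has mean $Ku\delta$. Put $G=\psi(\delta/(1+\eta))$. By \eqref{eq:chernoff}, the requirement fails for some pair with given $u,v$ with probability at most
\[
2(e/\delta)^{2v}e^{-(Ku+\gamma v)G}\leq2e^{-KuG}.
\]
If $u\geq c^{-1}\log d$, then $uG\geq\log d$. Otherwise $v\leq\log^3d/(c\eta^2)$, and $G\geq\log(1/\delta)-1\geq(1-\eta)\log d$ for large $d$. Summing over $u$ and $v$, the total probability of failure is at most $3d^{2-(1-\eta)K}\leq3/(dN)\leq1/(2N)$.

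Outside this event, Lemma~\ref{lem:norm} gives $\|B\|\leq(1+3\eta)K\leq k/s$. Now draw $2N$ blocks. The expected number of failing pairs is less than $N$. For some outcome, deleting one block from each failing pair leaves at least $N$ blocks.
\end{proof}

Theorem~\ref{thm:random} differs from the lower bound in two respects: it has an additive term, and it has $\log d$ in place of $\log(ds)$. Section 5 deals with the first and Section 6 with the second.

\section{Construction of binary matrices with row size of optimal order}
The additive term reflects single columns that meet another block in many rows. We prevent this by letting polynomials decide which rows a block occupies. The columns of a block are indexed by the cells of an Euler Square, viewed as the points of an affine plane with $L$ parallel classes of lines. Each line receives its own polynomial.

\subsection{Construction for prime orders}
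\begin{proposition}\label{prop:prime}
Let $h$ and $q$ be primes, and let $L\geq2$ be an integer with $3L^{20}\log h\leq h$. Put $d=h^2$ and let $N\leq\min\{q,d\}^L$. Then there is a binary matrix with $Lq^2d$ rows and $N$ orthonormal blocks of length $d$ whose block coherence is at most $37/(dq)$.
\end{proposition}
\begin{proof}
Identify $[d]$ with $\F_h^2$, and let $\mathcal L$ be the set of the $Lh$ lines in $L$ fixed directions. Make the following choices uniformly and independently.
\begin{itemize}
\item For each $\ell\in\mathcal L$, choose an injection $i\mapsto f_{i,\ell}$ from $[N]$ to the polynomials over $\F_q$ of degree less than $L$.
\item For each $i\in[N]$, $\ell\in\mathcal L$ and $\xi\in\F_q$, choose a bijection $\pi_{i,\ell,\xi}:\ell\to[h]$.
\end{itemize}
The rows are indexed by $\mathcal L\times\F_q\times\F_q\times[h]$. Column $a$ of block $i$ has its $Lq$ ones in the rows
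\[
\big(\ell,\ \xi,\ f_{i,\ell}(\xi),\ \pi_{i,\ell,\xi}(a)\big),\qquad a\in\ell\in\mathcal L,\quad\xi\in\F_q .
\]
The last coordinate makes the columns of a block orthogonal.

Fix blocks $i\neq i'$, and let $B$ be their matrix of inner products. Let $w_\ell<L$ be the number of roots of $f_{i,\ell}-f_{i',\ell}$ in $\F_q$. Given the polynomials, $B$ is a sum of independent uniformly random permutation matrices, $w_\ell$ of them acting on the line $\ell$. The row and the column indexed by $a$ both have sum
\[
D(a)=\sum_{\ell\ni a}w_\ell\leq L^2.
\]

The $w_\ell$ are independent. A uniformly random nonzero polynomial of degree less than $L$ vanishes at $j$ given points with probability at most $q^{-j}$. Hence $\mathbb{E}\binom{w_\ell}{j}\leq1/j!$ and $\mathbb{E}\,2^{w_\ell}\leq e$. For $X=\sum_a\max\{D(a)-20L,0\}$ it follows that
\[
\mathbb{E}X\leq\sum_a\mathbb{E}\,2^{D(a)-20L}\leq d\,e^L2^{-20L}\leq dL^{-8}.
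\]
Changing one of the $Lh$ variables $w_\ell$ changes $X$ by at most $Lh$. The bounded differences inequality \cite{mcdiarmid} thus gives
\[
\Pr(X>2dL^{-8})\leq\exp(-2h/L^{19})\leq h^{-5L}.
\]
Fix polynomials with $X\leq2dL^{-8}$. We claim that, except with probability $2h^{-5L}$,
\begin{equation}\label{eq:rect}
B(U,V)\leq30Lu+12v\qquad\text{for all }U,V.
\end{equation}
As $B^{\top}$ has the same form as $B$, we describe the case $|U|\leq|V|$. If $u\geq dL^{-8}$, then $B(U,V)\leq20Lu+X\leq(20L+2)u$. If $v\geq L^2u$, then $B(U,V)\leq L^2u\leq v$. So assume that $u<dL^{-8}$ and $v<L^2u$. In particular, $\delta<L^{-6}<e^{-2}$.

Call a line \emph{rich} if it contains more than $2\sqrt u$ points of $U$. Two lines share at most one point, so any $j$ lines satisfy $\sum|U\cap\ell|\leq u+\binom j2$. This rules out $\lceil\sqrt u\,\rceil$ rich lines, and then shows that $\sum_{\ell\text{ rich}}|U\cap\ell|\leq2u$. The rich lines therefore contribute at most $2Lu$ to $B(U,V)$.

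The other lines contribute a sum of independent hypergeometric variables, with mean at most
\[
\frac{2\sqrt u}{h}\sum_\ell w_\ell|V\cap\ell|\leq2L^2v\sqrt{u/d}\leq2v\,\delta^{1/4}.
\]
By \eqref{eq:chernoff}, this sum exceeds $28Lu+12v$ with probability at most $\delta^{7Lu+3v}$. There are at most $2(e/\delta)^{2v}\leq2\delta^{-3v}$ pairs with given $u,v$. Moreover $\delta^u\leq1/h$. This is clear if $u\geq\log h$, and otherwise $v<L^2\log h\leq h$, so that $\delta\leq1/h$. Summing over $u$ and $v$, we find that \eqref{eq:rect} fails with probability at most $2h^{4-7L}\leq2h^{-5L}$, as claimed.

There are fewer than $h^{4L}/2$ pairs of blocks. So with positive probability \eqref{eq:rect} holds for all of them. Lemma~\ref{lem:norm} then gives $\|B\|\leq30L+2\sqrt{12}\,L<37L$, and we divide by the column weight $Lq$.
\end{proof}

\subsection{Construction for general orders}
\begin{theorem}\label{thm:order}
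There is an absolute constant $C$ such that, for all $N$, $d$ and $s$,
\[
\mb(N,d,s)\leq C\,ds^2\Big(1+\frac{\log N}{\log\min\{d,s\}}\Big).
\]
\end{theorem}
\begin{proof}
Put $L=\max\{2,\lceil\log N/\log\min\{d,s\}\rceil\}$, and let $d_0$ be a large absolute constant. We need $O(Lds^2)$ rows. If $d<d_0$, apply Theorem~\ref{thm:random} with $\eps=1$ and block length $d_0$, and delete columns. If $d\geq d_0$ and $L>\log d$, apply it with block length $d$.

In the remaining case, Bertrand's postulate provides primes $h\in[\sqrt d,2\sqrt d]$ and $q\in[37s,74s]$. Since $L\leq2\log h$ and $h$ is large, Proposition~\ref{prop:prime} applies. It gives $Lq^2h^2=O(Lds^2)$ rows, and we keep $d$ columns of each block.
\end{proof}

\section{Construction of binary matrices with asymptotically optimal row size}

\begin{theorem}\label{thm:sharp}
If $d\to\infty$, $d\geq s^8$ and $T\geq\log^4d$, then $\mb(N,d,s)\leq(1+o(1))\,ds^2T$.
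\end{theorem}

We draw the columns from tuples with at most $t\approx T$ pairwise intersections. The matrix $B$ of inner products between two blocks may then have an entry close to $t$, and yet its norm must be at most about $t$. To arrange this, we take the evaluation points in a subfield, an idea used for list decoding in \cite{gx}. It will force the other entries in the row and column of a nearly maximal entry to be small.

\subsection{Tuples obtained by evaluation over a subfield}
We use the following fact about modular curves \cite{ogg,tvz}. For distinct primes $r\geq5$ and $\ell$, the reduction of $X_0(\ell)$ modulo $r$ is a smooth, projective, absolutely irreducible curve of genus at most $(\ell+1)/12$, with at least $(r-1)(\ell+1)/12$ points over $\F_{r^2}$. The other facts about curves used below are standard \cite{stich}.

\begin{lemma}\label{lem:code}
Let $r\geq5$ be a prime, $n=r^8$, $F=\F_{r^2}\subset\F_n$ and $k>t\geq1$. There exist an integer $0\leq g\leq4k/(r-1)+1$ and a linear space $\mathcal C\subseteq\F_n^k$ with the following properties:
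\begin{itemize}
\item[(C1)] two distinct tuples of $\mathcal C$ have at most $t$ intersections;
\item[(C2)] any $t-2g$ or fewer coordinates of a uniformly random tuple of $\mathcal C$ are independent and uniform;
\item[(C3)] for each integer $0\leq x\leq t$ there is a set $W_x\subseteq\F_n^k$ with $|W_x|\leq n^{x+g+1}$ such that every $c\in\mathcal C$ with at least $t-x$ zeros satisfies, for some $w\in W_x$, the relations $c(j)\in F\,w(j)$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $y=\max\{1,12k/(r-1)\}$. By Bertrand's postulate there is a prime $\ell\neq r$ in $(y,4y]$. We obtain a curve over $F$ whose genus $g$ is as stated, with $F$-rational points $P_1,\dots,P_k$. By weak approximation, every divisor class over $F$ has a representative whose support avoids these points. Fix such representatives, and let $G$ be one of degree $t$. Write $\mathcal R(D)$ for the Riemann--Roch space of $D$ over $\F_n$, and put
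\[
\mathcal C=\{(f(P_1),\dots,f(P_k)):f\in\mathcal R(G)\}.
\]
A nonzero $f\in\mathcal R(G)$ vanishes at no more than $t$ of the $P_j$, which is (C1). By the Riemann--Roch theorem, vanishing at $t-2g$ or fewer of them imposes independent conditions, which is (C2).

Let $W_x$ consist of the evaluations of all elements of $\mathcal R(D)$, where $D$ runs over the representatives of degree $x$. Weil's bound on the class number gives at most $(r+1)^{2g}\leq n^g$ such $D$, and each has $\dim\mathcal R(D)\leq x+1$. Suppose $f\in\mathcal R(G-Z)$, where $Z$ is a sum of $t-x$ distinct points $P_j$. The representative of $G-Z$ is $D=G-Z+\operatorname{div}(z)$ for a function $z$ defined over $F$. Then $f/z\in\mathcal R(D)$. Also $z$ has no pole at $P_j$, so $z(P_j)\in F$. The factorization $f=z\cdot(f/z)$ proves (C3).
\end{proof}

\begin{remark}
For $k<r^2$ one may use the projective line instead. Then $g=0$ and $\mathcal C$ is the GES$(n,k,t)$ of \cite{sjs} with evaluation points in $F$. Property (C3) amounts to dividing a polynomial by $t-x$ of its linear factors.
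\end{remark}

\subsection{Construction of the blocks}
It suffices to prove Theorem~\ref{thm:sharp} along sequences in which either $s$ is bounded or $s\to\infty$. Theorem~\ref{thm:random} covers the first case, so let $s\to\infty$. Fix $0<\eta\leq1/10$. Implied constants may depend on $\eta$, and all inequalities are meant for sufficiently late terms of the sequence.

Let $r$ be the least prime with $r^8\geq(1+3\eta)ds$, and put
\[
n=r^8,\qquad\lambda=\log n,\qquad t=\lceil(1+\eta)T\rceil,\qquad k=\lfloor tn/d\rfloor.
\]
The prime number theorem gives $n=(1+3\eta+o(1))ds$, so $k=(1+3\eta+o(1))ts$. The hypotheses imply $s\leq r^{8/9}$ and $t\geq(\lambda/2)^4$. Hence
\begin{equation}\label{eq:small}
k\lambda^6/t=o(r),\qquad\lambda^3=o(t).
\end{equation}
Take $\mathcal C$ from Lemma~\ref{lem:code}. Then $g=o(t)$, and we write $t'=t-2g=(1-o(1))t$.

We need one tail bound. Let $S_1,\dots,S_k\subseteq\F_n$ have at most $d$ elements each. For a uniformly random $c\in\mathcal C$, let $Y$ count the positions with $c(j)\in S_j$. With $y=\lfloor\eta t\rfloor$, property (C2) gives $\mathbb{E}\binom Yy\leq\binom ky(d/n)^y\leq t^y/y!$. Markov's inequality yields
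\begin{equation}\label{eq:tail}
\Pr\big(Y\geq(1+2\eta)t\big)\leq(1+\eta)^{-y}\leq e^{-\kappa t}
\end{equation}
for some $\kappa=\kappa(\eta)>0$.

A block is a list of $d$ independent uniformly random tuples $c_1,\dots,c_d\in\mathcal C$. Position $j$ is \emph{free} for $a$ if $c_a(j)\neq c_b(j)$ for all $b\neq a$. The block is \emph{good} if it has the following properties:
\begin{itemize}
\item[(B1)] every $a$ has at least $k-2t$ free positions;
\item[(B2)] for all $a$, all integers $0\leq x\leq t/7$, all $w\in W_x$ and all $J\subseteq[d]\setminus\{a\}$ with $|J|\leq\lambda^2$, at most $2x+\eta t$ positions $j$ satisfy $c_b(j)-c_a(j)\in F\,w(j)$ for some $b\in J$.
\end{itemize}
In a good block, column $a$ has ones in the rows $(j,c_a(j))$, where $j$ runs over the first $k-2t$ positions that are free for $a$. These columns are orthogonal.

\begin{lemma}\label{lem:good}
A block is good with probability $1-o(1)$.
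\end{lemma}
\begin{proof}
By \eqref{eq:tail}, (B1) fails with probability at most $de^{-\kappa t}=o(1)$. For (B2), fix $a,x,w,J$ and put $y=\lfloor2x+\eta t\rfloor+1\leq t'$. Choose $y$ positions and an element of $J$ for each, condition on $c_a$, and apply (C2). In view of \eqref{eq:small}, the probability of failure is at most
\[
\binom ky\Big(\frac{\lambda^2r^2}{n}\Big)^y\leq\Big(\frac{r^3}{n}\Big)^y\leq n^{-y/2}\leq n^{-x-\eta t/2}.
\]
For each $x$ there are at most $n^{x+g+2+\lambda^2}$ choices of $a,w,J$. The total is at most $t\,n^{g+2+\lambda^2-\eta t/2}=o(1)$.
\end{proof}

\subsection{Block coherence of the construction}
Take two independent blocks $(c_a)$ and $(c'_b)$, good or not. A \emph{coincidence} is a triple $(j,a,b)$ such that $c_a(j)=c'_b(j)$ and $j$ is free for both $a$ and $b$ in their own blocks. Each pair $(j,a)$, and each pair $(j,b)$, lies in at most one coincidence. Let $B(a,b)$ count the coincidences involving $a$ and $b$. For good blocks, $B$ dominates entrywise the matrix of inner products of the $0,1$ columns, so it suffices to bound $\|B\|$.

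\begin{lemma}\label{lem:pair}
Except with probability $n^{-t+o(t)}$, the following hold:
\begin{itemize}
\item[(P1)] every entry of $B$ is at most $t$;
\item[(P2)] every line sum is at most $2\lambda t$;
\item[(P3)] at most $2\lambda/\kappa$ rows and at most $2\lambda/\kappa$ columns have sum above $(1+2\eta)t$;
\item[(P4)] $B(U,V)\leq7t/6$ whenever $|U|,|V|\leq2\lambda^3$.
\end{itemize}
\end{lemma}
\begin{proof}
By (C1), property (P1) holds unless the two blocks share a tuple. This has probability at most $d^2n^{-t'}$.

Suppose (P1) holds and row $a$ has sum above $2\lambda t$. Keep $\min\{B(a,b),t'\}\geq B(a,b)/2$ coincidences for each $b$. Among those kept are $y=\lceil\lambda t\rceil$ coincidences, at distinct positions. Conditioning on $c_a$ and using (C2), we see that this has probability at most $\binom ky(d/n)^y\leq(e/\lambda)^y\leq n^{-t}$. Columns are treated alike, and a union bound over the $2d$ lines gives (P2).

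Given the second block, the sum of row $a$ is at most the number of positions at which $c_a$ takes a value used by that block. These $d$ numbers are independent and satisfy \eqref{eq:tail}. So (P3) fails with probability at most $2(de^{-\kappa t})^{2\lambda/\kappa}\leq2n^{-t}$.

Finally, suppose (P1) holds and (P4) fails for $U,V$. Keeping at most $t'$ coincidences for each pair $(a,b)$ retains a fraction at least $t'/t$ of them. We may therefore select $y=\lceil8t/7\rceil\leq2t'$ coincidences in $[k]\times U\times V$, such that each $(a,b)$ occurs at most $t'$ times and each $(j,a)$ and $(j,b)$ at most once.

For a fixed set of $y$ triples of this form, the equations $c_a(j)=c'_b(j)$ hold simultaneously with probability $n^{-y}$. Indeed, some tuple occurs in at least one and at most $t'$ of the equations. This is clear if only two tuples occur. Otherwise two of them belong to the same block, and one of these occurs at most $y/2$ times. By (C2), each equation involving that tuple contributes a factor $1/n$, conditionally on the other tuples. We remove these equations and repeat.

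By \eqref{eq:small}, the number of sets of triples is at most $(4ek\lambda^6/y)^y\leq r^y$. There are at most $n^{4\lambda^3}$ pairs $(U,V)$. The total probability is at most $n^{4\lambda^3-7y/8}\leq n^{-t+o(t)}$.
\end{proof}

\begin{lemma}\label{lem:final}
If both blocks are good and (P1)--(P4) hold, then $\|B\|\leq(1+2\eta+o(1))t$.
\end{lemma}
\begin{proof}
Any $\lfloor2\lambda^3\rfloor$ entries above $t/\lambda^3$ would violate (P4). So there are fewer such entries, and by (P4) their sum is at most $7t/6$. In particular, $O(\lambda)$ entries exceed $t/\lambda$.

Let $U_0$ be the set of rows that have sum above $(1+2\eta)t$ or contain an entry above $t/\lambda$. Define the set of columns $V_0$ likewise. Both have size $O(\lambda)$, and they split $B$ into four parts. The part on $U_0^c\times V_0^c$ has line sums, and hence norm, at most $(1+2\eta)t$. The part on $U_0\times V_0^c$ has entries at most $t/\lambda$. Separating its entries at $t/\lambda^3$ and using (P2), we bound its squared Frobenius norm by
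\[
\frac t\lambda\cdot\frac{7t}6+\frac t{\lambda^3}\cdot|U_0|\cdot2\lambda t=O(t^2/\lambda)=o(t^2).
\]
The same holds on $U_0^c\times V_0$. It remains to show that the part $H$ on $U_0\times V_0$, if nonempty, has norm at most $(1+\eta)t$.

The entries of $H$ sum to at most $7t/6$. Let the largest be $B(a,b)=t-x$. If $x\geq t/7$, then $\|H\|^2\leq(6t/7)(7t/6)=t^2$.

Let $x<t/7$. The tuple $c'_b-c_a$ has at least $t-x$ zeros, so (C3) provides $w\in W_x$ for it. Every coincidence $(j,a',b)$ with $a'\in U_0\setminus\{a\}$ satisfies
\[
c_{a'}(j)-c_a(j)=c'_b(j)-c_a(j)\in F\,w(j),
\]
and these coincidences have distinct positions. By (B2), the other entries of column $b$ of $H$ sum to at most $2x+\eta t$. By (B2) for the second block, so do the other entries of row $a$. The entries outside this row and column sum to at most $t/6+x$. Therefore
\[
\|H\|\leq\|Q\|+\eta t,\qquad Q=\begin{pmatrix}t-x&2x\\2x&t/6+x\end{pmatrix}.
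\]
The matrix $tI-Q$ has nonnegative diagonal and determinant $5x(t/6-x)\geq0$, so it is positive semidefinite. Since $Q$ is symmetric and nonnegative, $\|Q\|\leq t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Draw $2N$ blocks, and note that $N=(ds)^T\leq n^{t/(1+\eta)}$. By Lemmas~\ref{lem:good} and~\ref{lem:pair}, the expected number of blocks that are not good is $o(N)$, and so is the expected number of pairs violating one of (P1)--(P4). For some outcome, at least $N$ blocks remain after deleting the former and one member of each of the latter. The column weight is $k-2t=(1+3\eta+o(1))ts$, because $s\to\infty$. By Lemma~\ref{lem:final},
\[
d\,\mu_B\leq\frac{(1+2\eta+o(1))\,t}{(1+3\eta+o(1))\,ts}\leq\frac1s.
\]
The row size is $nk\leq(1+o(1))(1+\eta)(1+3\eta)^2ds^2T$, and $\eta$ is arbitrarily small.
\end{proof}

\section{Optimal row sizes and recovery guarantees for block sparse signals}

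\begin{theorem}\label{thm:main}
Let $N\geq s^2$ and $T=\log N/\log(ds)$. Let $m$ denote either $\mb(N,d,s)$ or $m_+(N,d,s)$.
\begin{enumerate}
\item[(i)] Always $m=\Omega(ds^2(1+T))$. If $d,T\to\infty$, then $m\geq(1-o(1))ds^2T$.
\item[(ii)] If $s^{1/\alpha}\leq d\leq s^\alpha$ for a constant $\alpha\geq1$, then $m=\Theta_\alpha(ds^2T)$.
\item[(iii)] If $d\to\infty$, $d\geq s^8$ and $T\geq\log^4d$, then $m=(1+o(1))ds^2T$.
\item[(iv)] If $s$ is fixed and $d,T\to\infty$, then $m=(1+o(1))ds^2T$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first bound in (i) follows from \eqref{eq:welch} when $T$ is below a large constant, and from Theorem~\ref{thm:lower} with $\eps=1/10$ otherwise. For the second, note that $s/N\to0$ and take $\eps$ arbitrarily small. In (ii) we have $\log(ds)\leq(1+\alpha)\log\min\{d,s\}$ and $T\geq2/(1+\alpha)$, so Theorem~\ref{thm:order} gives the upper bound. The upper bounds in (iii) and (iv) come from Theorems~\ref{thm:sharp} and~\ref{thm:random}.
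\end{proof}

\begin{remark}
The bound $t/k$ of \cite{sjs} for GES$(n,k,t)$ reaches $1/(ds)$ only if $n>k\geq dst$. Since $N\leq n^{t+1}$, we then have $T\leq2t\log n/\log(ds)\leq2tn/(ds)$. Hence $nk\geq\frac d2\cdot ds^2T$. In cases (ii)--(iv), this exceeds the optimum by a factor of order at least $d$.
\end{remark}

\begin{theorem}
Let $\sigma\to\infty$, $d\geq(2\sigma)^8$ and $\log N\geq2\log^5d$. There are binary matrices with $N$ orthonormal blocks of length $d$ and
\[
(4+o(1))\,\frac{d\sigma^2\log N}{\log(d\sigma)}
\]
rows for which BOMP recovers every block $\sigma$-sparse signal. Among nonnegative matrices with orthonormal blocks that satisfy the condition of Theorem~\ref{thm:bomp}, the constant $4$ cannot be lowered.
\end{theorem}
\begin{proof}
For existence, use Theorem~\ref{thm:main}(iii) with $s=2\sigma$ and Theorem~\ref{thm:bomp}. For optimality, use Theorem~\ref{thm:main}(i) with $s=2\sigma-1$.
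\end{proof}

\section{Concluding Remarks}
We have determined the least row size of a block orthogonal binary matrix with prescribed block coherence, up to a constant factor in the range of Theorem~\ref{thm:main}(ii) and asymptotically in the ranges of (iii) and (iv). To this accuracy, arbitrary nonnegative entries give no advantage over zeros and ones. The lower bound concerns guarantees obtained through block coherence; it does not limit recovery proved by other means. For parameters outside these ranges, Theorems~\ref{thm:order} and~\ref{thm:main}(i) may differ by a factor of order $\log(ds)/\log\min\{d,s\}$. Closing this gap, and finding explicit matrices with the row sizes obtained here, are left open.

\end{document}
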